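# How Much Redundancy Can a Manifold Constraint Remove from LoRA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold-LoRA reduces the redundancy of a low-rank update $BA$ by restricting $B\in\mathbb R^{d\times r}$ to the Stiefel manifold. This leaves $\binom r2$ redundant dimensions. We show that removing even one more has a cost that grows with $d$, already for least squares with a random target. Fix $r$ and take any compact manifold of bases that represents every subspace and has smaller dimension than the Stiefel manifold. If it is uniformly proximally smooth and its bases are uniformly well conditioned, then with high probability every solution has condition number $\Omega(d/\log d)$. The Stiefel constraint gives at most $2$. Without these two assumptions, most targets still have a spurious stationary point with residual $O(d^{-1/2})$, whereas the Stiefel constraint has none with residual below $1$. Triangular constraints show that both powers of $d$ are optimal. They also give, for every redundancy budget, the exact exponent of the probability of still closer spurious points.

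## I. Introduction

Low-rank adaptation (LoRA) [2] trains a weight update of the form $BA$. Each update of rank $r$ has an $r^2$-dimensional family of factorizations. Zhang, Hu, Lai, Lin and Wen [1] reduce this redundancy by solving

$$
\min_{A\in\mathbb R^{r\times m},\;B\in\mathbb R^{d\times r}}\ \mathcal L(BA)\qquad\text{s.t.}\quad B\in\mathcal M, \tag{1}
$$

where $\mathcal M$ is the oblique manifold or the Stiefel manifold $\mathrm{St}(d,r)=\{B:B^\top B=I\}$. They use a retraction-free gradient method, whose analysis rests on the proximal smoothness of $\mathcal M$.

The oblique constraint leaves $r^2-r$ redundant dimensions, and the Stiefel constraint leaves $\binom r2$. It is easy to go further. Requiring also that $B$ be lower triangular leaves none and loses no expressive power. The resulting manifold is even $1/\sqrt2$-proximally smooth (Lemma 3). One might therefore hope to improve the formulation of [1] by a better choice of $\mathcal M$. We prove that every such choice makes the problem harder. Our contributions are the following.

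- We bound the conditioning of every proximally smooth constraint with redundancy below $\binom r2$. For most least-squares targets, all solutions are ill conditioned (Theorem 1). With the rank and the regularity constants fixed, the retraction-free iteration locally needs $\Omega(d/\log d)$ steps to halve the residual, whatever its step sizes and penalty. On the Stiefel manifold, one linearized step divides the residual by three.
- Without any curvature bound, we show that redundancy below $\binom q2$, where $2\le q\le r$, creates spurious stationary points at residual $O(q^2/\sqrt{rd})$ for most targets. Below that scale, they occur within residual $\eta$ with probability $\Omega_q((\eta\sqrt{rd})^q)$ (Theorem 2). Spurious points remain unavoidable below $\binom r2$ when the constraint couples $A$ and $B$ (Corollary 1).
- We show that triangular constraints match Theorem 1 up to $\log d$ for fixed $r$, and match the probability bound up to a factor depending only on $q$ (Theorem 3).

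### A. Related Work

*Redundancy in low-rank models.* Castin et al. [3] restrict LoRA to balanced factors to improve conditioning. Singh et al. [4] handle the rotations left by a Stiefel constraint through alignment. Irving [5] uses a triangular normal form to store a subspace in the minimal number of parameters. These works study particular normalizations. Levin, Kileel and Boumal [6] show that a parametrization of a manifold preserves stationarity for all losses exactly where it is a submersion. Their criterion tests a given parametrization, but does not say how small a good one can be. Methods that work with subspaces instead of bases, such as [7], are outside the form (1).

*Obstructions to choosing a representative.* Topological obstructions to gauge fixing are classical [9]. The closest result we know is that of Dym, Lawrence and Siegel [8], who rule out continuous canonicalization under $O(r)$, and finite continuity-preserving frames under $SO(2)$. Those results concern reducing a symmetry to finitely many choices, and they assert failure at some input. Ours apply as soon as one dimension is removed, hold for most inputs, and quantify the effect on optimization.

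*Techniques.* Combining topology with concentration of measure goes back to Gromov and Milman [10]. Our approximate path lifting is in the spirit of Coram and Duvall [11]. Chaining over a randomly rotated set follows Schechtman's approach to Dvoretzky's theorem [12].

### B. Notation

Unless stated otherwise, $r\ge2$, $d\ge2r$ and $m\ge r$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\sigma_i$ for the $i$th largest singular value. The constants $c_1,c_2,\dots$ are positive and absolute.

The Grassmannian $\mathrm{Gr}$ of $r$-planes in $\mathbb R^d$ has dimension $N=r(d-r)$, and $\pi(B)$ is the column space of $B$. For subspaces with orthonormal bases $U_1,U_2$ and principal angles $\vartheta_i$, we use the metric

$$
D(V_1,V_2)=\tfrac1{\sqrt2}\|U_1U_1^\top-U_2U_2^\top\|=\|(I-U_1U_1^\top)U_2\|=\Big(\sum_i\sin^2\vartheta_i\Big)^{1/2}.
$$

The orthogonal projector onto the tangent space $T_B\mathcal M$ is $P_B$.

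## II. Constrained Formulations of LoRA

### A. Redundancy of a Constraint

We call $\mathcal M\subset\mathbb R^{d\times r}$ *admissible* if it is a compact $C^\infty$ submanifold without boundary, consists of matrices of rank $r$, and satisfies $\pi(\mathcal M)=\mathrm{Gr}$. The last condition says that (1) can represent every update of rank $r$. The *redundancy* of $\mathcal M$ is

$$
\mathrm{red}(\mathcal M)=\dim\mathcal M-N.
$$

By Sard's theorem, almost every subspace is a regular value of $\pi|_{\mathcal M}$. Its feasible bases then form a closed manifold of dimension $\mathrm{red}(\mathcal M)\ge0$. In particular, $\mathcal M$ has codimension at most $r^2$.

We test a constraint on the perfectly conditioned loss

$$
\mathcal L(X)=\tfrac12\|X-W\|^2,\qquad W=UR^\top. \tag{2}
$$

Here $R\in\mathrm{St}(m,r)$ is fixed and $U$ is uniform on $\mathrm{St}(d,r)$. We put $V=\pi(U)$. The *residual* of $(B,A)$ is $\|BA-W\|$, and a *solution* is a feasible pair with zero residual.

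### B. Spurious Stationary Points

A feasible pair is stationary if $\nabla_A\mathcal L=0$ and $P_B(\nabla_B\mathcal L)=0$. Define

$$
\rho=\min\Big\{1,\ \inf\{\|BA-W\|:(B,A)\text{ is stationary and }BA\ne W\}\Big\}.
$$

**Lemma 1 (Reduction to subspaces).** *The stationary pairs are the pairs $(B,B^+W)$ in which $B$ is a critical point of $D(\pi(\cdot),V)^2$ on $\mathcal M$. Their residual is $D(\pi(B),V)$. If $\pi|_{\mathcal M}$ is a submersion at such a $B$, the residual is $0$ or at least $1$.*

Thus $\rho$ depends only on $V$, and $\rho=1$ for the Stiefel manifold. Since $\pi$ is a submersion on the full-rank matrices, a stationary pair with residual in $(0,1)$ is not stationary for unconstrained LoRA. It is created by the constraint.

### C. Retraction-Free Iteration and Conditioning

The full-gradient method of [1] has the form

$$
A_{k+1}=A_k-\alpha\nabla_A\mathcal L,\qquad B_{k+1}=B_k-\beta\hat P_{B_k}(\nabla_B\mathcal L)-\mu\nabla\varphi(B_k). \tag{3}
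$$

We allow any $C^1$ extension $\hat P$ of the tangent projector, any $C^2$ penalty $\varphi\ge0$ vanishing on $\mathcal M$, and any $\alpha,\beta,\mu>0$.

At a solution $(B,A)$, let $\mathcal Z=\{BM+YA:M\in\mathbb R^{r\times m},\ B^\top Y=0\}$ be the tangent space of the rank-$r$ matrices. Define the self-adjoint operator $\mathcal K$ on $\mathcal Z$ by

$$
\mathcal KZ=\alpha BB^\top Z+\beta P_B(ZA^\top)A,\qquad
\langle Z,\mathcal KZ\rangle=\alpha\|B^\top Z\|^2+\beta\|P_B(ZA^\top)\|^2. \tag{4}
$$

Its nonzero eigenvalues are those of the Riemannian Hessian scaled by the two step sizes. The *condition number* is

$$
\kappa(B,A)=\inf_{\alpha,\beta>0}\lambda_{\max}(\mathcal K)/\lambda_{\min}(\mathcal K)\in[1,\infty].
$$

**Lemma 2 (Local rate).** *Let $V$ be a regular value, and let $(B,A)$ be a solution with condition number $\kappa$. For every iteration (3) and every $K$,*

$$
\limsup\frac{\|B_KA_K-W\|}{\|B_0A_0-W\|}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^K
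$$

*as feasible non-solutions $(B_0,A_0)$ tend to $(B,A)$. On the Stiefel manifold $\kappa\le2$, and $\alpha=\beta=2/3$ contracts the linearized residual by the factor $1/3$.*

## III. Constraints with Less Redundancy

### A. Proximal Smoothness

Put $\delta(X)=\mathrm{dist}(X,\mathcal M)$. The manifold is *$\gamma$-proximally smooth*, or has reach at least $\gamma$, if each $X$ with $\delta(X)<\gamma$ has a unique nearest point $\bar X=\mathcal P(X)$. Let $\Pi_X=I-P_{\bar X}$ be the normal projector at that point.

The shape operators of such a manifold satisfy $\|S_\nu\|_2\le\|\nu\|/\gamma$ [14, Prop. 6.1]. Hence the derivative of $P_B$ along a unit tangent vector has operator norm at most $1/\gamma$. The map $\mathcal P$ is smooth, and differentiating $X=\bar X+\nu$ gives $\mathcal P'(X)=(I-S_\nu)^{-1}P_{\bar X}$. Consequently, on every convex subset of $\{\delta\le\gamma/2\}$,

$$
\|\mathcal P'(X)-P_{\bar X}\|_2\le\frac{2\delta(X)}\gamma,\qquad
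\|\Pi_X-\Pi_{X'}\|_2\le\frac2\gamma\|X-X'\|. \tag{5}
$$

### B. Triangular Constraints

For $2\le q\le r$, set $h=r-q+1$ and

$$
\mathcal T_q=\{B\in\mathrm{St}(d,r):B_{ij}=0\text{ whenever }i\le h\text{ and }j>i\}.
$$

**Lemma 3 (Geometry of triangular constraints).** *The set $\mathcal T_q$ is admissible and $1/\sqrt2$-proximally smooth, with redundancy $\binom{q-1}2$. Let $\sigma$ be the $h$th singular value of the first $h$ rows of $U$. Then $\rho\ge\sigma$, and every solution has $\kappa\le26/\sigma^2$.*

In particular, $\mathcal T_2$ has no redundancy. Lemmas 1–3 are proved in Appendix A.

## IV. Lower Bound Analysis

### A. Conditioning at Every Solution

We first show that any proximally smooth manifold is almost invariant under the rotations $U\mapsto Ue^{t\Omega}$ near a typical subspace.

**Lemma 4 (Rotations are almost tangent).** *Let $\mathcal M$ be admissible and $\gamma$-proximally smooth with $\gamma\le1$, and let $d\ge4r$. Fix $C\in\mathbb R^{r\times r}$ with $\|C\|_2\le1$, and let $0<\epsilon\le\gamma/16$. With probability at least $1-6\cdot81^{r^2}e^{-d\epsilon^2/192}$, either $\delta(UC)>\epsilon$ or*

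$$
\|\Pi_{UC}(U\Omega C)\|\le448\sqrt r\,\epsilon\gamma^{-2}\|\Omega\|\quad\text{for all skew-symmetric }\Omega.
$$

A manifold of smaller dimension than $\mathrm{St}(d,r)$ has no room for all these rotations together with all motions of the subspace. Some motion of the subspace must therefore be almost normal to it.

**Theorem 1 (Conditioning).** *Let $\mathcal M$ be admissible, scaled so that $\|B\|_2\le1$ on $\mathcal M$, and $\gamma$-proximally smooth with $\gamma\le1$. Suppose that $\mathrm{red}(\mathcal M)<\binom r2$. With probability at least $1-d^{-r^2}$, every solution of (1)–(2) satisfies*

$$
\kappa(B,A)\ge c_1\,\frac{\gamma^4\,\sigma_r(B)^2\,d}{r^3\log d}.
$$

Lemma 4 and Theorem 1 are proved in Appendix B.

**Remark 1.** If $\mathcal M$ is obtained by adding constraints to $B^\top B=I$, then $\sigma_r(B)=1$. The bound holds at all solutions simultaneously, so a good initialization cannot select a well-conditioned one. Separate step sizes for $A$ and $B$, as used in [1], are already included in the definition of $\kappa$.

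### B. Spurious Stationary Points Near Most Targets

We now drop all quantitative assumptions on $\mathcal M$. Fix $2\le q\le r$ and $[E,E']\in\mathrm{St}(d,2r)$. For a unit vector $v\in\mathbb R^q\subset\mathbb R^r$ and $0\le t\le\pi$, define

$$
E(v,t)=E+\big((\cos t-1)E+\sin t\,E'\big)vv^\top,\qquad \Gamma=\{\pi(E(v,t))\}_{v,t}. \tag{6}
$$

For each $v$, the subspace makes a closed loop based at $V_0=\pi(E)$. Its basis returns as $EH_v$, where $H_v=I-2vv^\top$. Products of these reflections sweep out a nontrivial cycle of dimension $\binom q2$, which a smaller solution set cannot carry.

For $0<\eta\le1$, let $\mathcal G_\eta$ be the set of regular values $V$ with $\rho(V)\ge\eta$.

**Lemma 5 (Topological obstruction).** *If $\mathcal M$ is admissible and $\mathrm{red}(\mathcal M)<\binom q2$, then every set $\Gamma$ of the form (6) contains a point at distance at least $\eta/(10q)$ from $\mathcal G_\eta$.*

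On the other hand, Lipschitz functions vary little over a randomly rotated copy of $\Gamma$.

**Lemma 6 (Increments).** *Let $u:\mathrm{Gr}\to[0,\infty)$ be $1$-Lipschitz for $D$, and put $\omega=\mathbb P(u(V)>0)$. Let $O$ be uniform on $O(d)$. For $V_1,V_2\in\Gamma$ and $p\ge2$,*

$$
\|u(OV_1)-u(OV_2)\|_{L^p}\le3p\,N^{-1/2}\,\omega^{1/p}\,D(V_1,V_2).
$$

**Theorem 2 (Spurious stationary points).** *Let $\mathcal M$ be admissible with $\mathrm{red}(\mathcal M)<\binom q2$, where $2\le q\le r$. Let $0<\eta\le1$.*

- *(Typical targets) If $\eta\ge c_2q^2/\sqrt N$, then $\ \mathbb P(\rho<\eta)\ge1-\exp(-c_3\eta\sqrt N/q)$.*
- *(Small residuals) If $\eta\le q^2/\sqrt N$, then $\ \mathbb P(\rho<\eta)\ge(c_4\eta\sqrt N/q^2)^q$.*

**Remark 2.** Taking $q=r$ covers every admissible constraint smaller than the Stiefel manifold. At the points found here, the projected gradient and the penalty gradient both vanish, so preconditioning does not remove them. They may be saddle points. The theorem is consistent with the stationarity rates of [1]. It limits what stationarity would certify on a smaller manifold.

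The same loops apply to constraints on both factors. Let $\mathcal R$ be the manifold of $d\times m$ matrices of rank $r$.

**Corollary 1 (Coupled constraints).** *Let $d,m\ge2r$. Let $\mathcal N$ be a nonempty smooth manifold of pairs $(B,A)$, without boundary, on which $(B,A)\mapsto BA$ is a proper map to $\mathcal R$. If $\dim\mathcal N<\dim\mathcal R+\binom r2$, then for some $W\in\mathbb R^{d\times m}$ the loss $\frac12\|BA-W\|^2$ has a stationary point on $\mathcal N$ that is not stationary for unconstrained LoRA. Its residual can be made arbitrarily small.*

The Stiefel constraint and the balanced constraint $B^\top B=AA^\top$ both have dimension exactly $\dim\mathcal R+\binom r2$. The proofs for this subsection are in Appendix C.

## V. Examples

### A. Sharpness of the Lower Bounds

**Theorem 3 (Matching constraints).** *Let $\mathcal M=\mathcal T_q$ and $\eta>0$. With probability at least $1-(22\eta\sqrt N/q)^q$, we have $\rho\ge\eta$ and $\kappa\le26/\eta^2$ at every solution.*

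The proof is in Appendix A. Together, Theorems 2 and 3 show that, for $0<\eta\le N^{-1/2}$,

$$
\Big(\frac{c_4\eta\sqrt N}{q^2}\Big)^q\ \le\ \inf_{\mathrm{red}(\mathcal M)<\binom q2}\mathbb P(\rho<\eta)\ \le\ \Big(\frac{22\eta\sqrt N}{q}\Big)^q .
$$

The optimal exponent thus increases by one exactly when the redundancy budget reaches the next triangular number, until spurious points disappear at $\binom r2$. For fixed $r$ and, say, $99\%$ of targets, we obtain the following comparison.

| Constraint | Redundancy | $\kappa$ | $\rho$ |
|---|---|---|---|
| Stiefel | $\binom r2$ | $\le2$ | $1$ |
| Any smaller admissible one | $<\binom r2$ | $\Omega(\gamma^4\sigma_r(B)^2d/\log d)$ | $O(d^{-1/2})$ |
| $\mathcal T_2$ | $0$ | $O(d)$ | $\Omega(d^{-1/2})$ |

In terms of powers of $d$, removing one further dimension costs as much as removing all of them.

### B. Role of the Hypotheses

*Small ambient dimension.* Identify $\mathbb R^4$ with the quaternions and take $\mathcal M=\{[ix,jx,kx]:\|x\|=1\}\subset\mathrm{St}(4,3)$. Then $\pi$ is the double cover $x\mapsto x^\perp$. This constraint has redundancy $0$, and $\rho=1$ by Lemma 1. Hence $d\ge2r$ cannot be replaced by $d\ge2r-2$ in Theorem 2.

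*Coupled constraints.* We do not claim the dependence on $d$ for the constraints of Corollary 1. The SVD parametrization has no redundancy and is a submersion where the singular values are distinct and nonzero [6, Prop. 2.10]. Suppose the singular values of a rank-$r$ target are separated from each other and from zero by $g$. By Weyl's inequality, this parametrization creates no stationary points with residual below $g/2$, whatever $d$ is.

## VI. Conclusion

The Stiefel formulation of [1] removes as much redundancy as a constraint on the basis can without a loss that grows with the dimension. Our bounds leave a factor $\log d$ and the dependence on $r$, $\gamma$ and $\sigma_r(B)$ open in Theorem 1, and a factor $q$ in the scale of Theorem 2. The absolute constants are not optimized. We also do not know the least redundancy that avoids spurious stationary points for general $r<d<2r$.

## Appendix A. Proofs for the Formulation and the Examples

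### A. Proof of Lemma 1

The equation $\nabla_A\mathcal L=0$ gives $A=B^+W$. The residual is then $\|(I-BB^+)U\|=D(\pi(B),V)$. By the chain rule, the derivative of this reduced loss equals the partial derivative in $B$. This proves the first two claims.

If $\pi|_{\mathcal M}$ is a submersion at $B$, then $\pi(B)$ is critical for $D(\cdot,V)^2$ on $\mathrm{Gr}$. Differentiating along rotations of $\mathbb R^d$ shows that $BB^+$ commutes with $UU^\top$. All principal angles are then $0$ or $\pi/2$, so $D^2$ is an integer. ∎

### B. Proof of Lemma 2

At a solution, $\nabla\mathcal L(BA)=0$. Also $\nabla\varphi$ vanishes on $\mathcal M$, so $\nabla^2\varphi(B)$ annihilates $T_B\mathcal M$. For $\xi\in T_B\mathcal M$ and $Z=\xi A+B\dot A$, the Jacobian of (3) therefore acts by

$$
(\xi,\dot A)\mapsto\big(\xi-\beta P_B(ZA^\top),\ \dot A-\alpha B^\top Z\big).
$$

It preserves tangency and sends $Z$ to $(I-\mathcal K)Z$.

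One of the extreme eigenvalues $\lambda$ of $\mathcal K$ satisfies $|1-\lambda|\ge(\kappa-1)/(\kappa+1)$. By regularity, a corresponding eigenvector has the form $\xi A+B\dot A$ with $\xi$ tangent. Starting along a feasible curve with velocity $(\xi,\dot A)$ proves the lower bound.

On the Stiefel manifold, $AA^\top=I$. For $\alpha=\beta$ and $Z=BM+YA$, (4) becomes

$$
\langle Z,\mathcal KZ\rangle=\alpha\big(\|M\|^2+\|Y\|^2+\|\mathrm{skew}(MA^\top)\|^2\big).
$$

The spectrum of $\mathcal K$ thus lies in $[\alpha,2\alpha]$. ∎

### C. Proof of Lemma 3

*Admissibility.* The gradients of the defining equations span the matrices $BS+\Lambda$, where $S$ is symmetric and $\Lambda$ is supported on the constrained entries. The matrix $B^\top\Lambda$ is strictly upper triangular, since $B_{ia}\Lambda_{ij}\ne0$ requires $a\le i<j$. Its symmetric and skew parts therefore both have norm $\|B^\top\Lambda\|/\sqrt2$. Hence

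$$
\|BS+\Lambda\|^2\ge\|S\|^2-\sqrt2\,\|S\|\|\Lambda\|+\|\Lambda\|^2\ge\tfrac12\max\{\|S\|^2,\|\Lambda\|^2\}.
$$

The equations are independent, so $\mathcal T_q$ is a compact manifold. Its redundancy is $\binom r2-\sum_{i\le h}(r-i)=\binom{q-1}2$. An LQ factorization of the first $h$ rows of an orthonormal basis shows that every subspace is represented.

*Proximal smoothness.* For $B,B'\in\mathcal T_q$ and a unit normal $\nu=BS+\Lambda$ at $B$,

$$
|\langle\nu,B'-B\rangle|=\tfrac12|\langle S,(B'-B)^\top(B'-B)\rangle|\le\tfrac1{\sqrt2}\|B'-B\|^2.
$$

A closed submanifold has reach at least $\gamma$ if $\mathrm{dist}(B'-B,T_B\mathcal M)\le\|B'-B\|^2/(2\gamma)$ for all $B,B'$ [13, Thm. 4.18]. This gives $\gamma=1/\sqrt2$.

*Conditioning.* Assume $\sigma>0$. At a solution, the first $h$ rows of $B$ also have smallest singular value $\sigma$. Let $B^\top Y=0$ and write $P_BY=Y-BS-\Lambda$. Taking the skew part of $B^\top P_BY$ gives

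$$
\sigma\|\Lambda\|\le\|B^\top\Lambda\|\le\sqrt2\,\|P_BY\|.
$$

Applying $I-BB^\top$ to the decomposition gives

$$
\|Y\|\le\|P_BY\|+\|\Lambda\|\le(1+\sqrt2)\,\sigma^{-1}\|P_BY\|. \tag{7}
$$

Take $\alpha=\beta=1$ and $Z=BM+YA$. Then

$$
\langle Z,\mathcal KZ\rangle=\|M\|^2+\|P_B(BMA^\top+Y)\|^2.
$$

This is at most $2\|Z\|^2$, and at least $\max\{\|M\|^2,\frac12\|P_BY\|^2\}$. By (7), $\|Z\|^2\le13\sigma^{-2}\langle Z,\mathcal KZ\rangle$. Hence $\kappa\le26/\sigma^2$.

*Stationary points.* Let $B'\in\mathcal T_q$ satisfy $D(\pi(B'),V)<\sigma$. For every unit $x\in\mathrm{span}(e_1,\dots,e_h)$,

$$
\|B'^\top x\|\ge\sigma-\|UU^\top-B'B'^\top\|_2\ge\sigma-D(\pi(B'),V)>0.
$$

So (7) holds at $B'$ with some positive constant in place of $\sigma$. No nonzero $Y$ with $B'^\top Y=0$ is then normal to $\mathcal T_q$, which means that $\pi|_{\mathcal T_q}$ is a submersion at $B'$. Lemma 1 gives $\rho\ge\sigma$. ∎

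### D. Proof of Theorem 3

Let $G$ be an $h\times d$ standard Gaussian matrix, and let $G_1$ be its first $r$ columns. The matrix $L=(GG^\top)^{-1/2}G_1$ is distributed as the first $h$ rows of $U$ and is independent of $GG^\top$. We use the estimate

$$
\mathbb P(\sigma_h(G_1)\le s)\le(e\sqrt r\,s/q)^q.
$$

For $h\ge2$ it follows from [17, Prop. A.3]. For $h=1$ it follows by multiplying the volume of a ball by the maximum of the Gaussian density.

Since $\mathbb E\|G\|_2\le2\sqrt d$, we have $\|G\|_2\le4\sqrt d$ with probability at least $1/2$. Also $\sigma_h(G_1)\le\|G\|_2\,\sigma_h(L)$. Independence and $rd\le2N$ now give

$$
\mathbb P(\sigma\le\eta)\le2\big(4e\eta\sqrt{rd}/q\big)^q\le\big(22\eta\sqrt N/q\big)^q.
$$

Lemma 3 completes the proof. ∎

## Appendix B. Proofs for the Conditioning Bound

We use two standard facts.

First, an $L$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $e^{-(n-2)t^2/(24L^2)}$ [15, Thm. 5.17]. For $d\ge4r$, a $2$-Lipschitz function $F$ of a uniform element of $\mathrm{St}(d-r,r)$ therefore satisfies

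$$
\mathbb P(|F-\mathbb EF|>\epsilon)\le2e^{-d\epsilon^2/192}. \tag{8}
$$

Second, a unit sphere in dimension at most $r^2$ has a $1/4$-net with at most $9^{r^2}$ points. The norm of a bilinear form is at most twice its largest absolute value on a pair of such nets.

### A. Proof of Lemma 4

Extend $U$ to a uniform $[U,U']\in\mathrm{St}(d,2r)$. Put $\tau=\gamma/(16\sqrt r)$ and

$$
U_0=\cos\tau\,U+\sin\tau\,U',\qquad U_0'=-\sin\tau\,U+\cos\tau\,U'.
$$

The pair $[U_0,U_0']$ is again uniform. Write $X=UC$ and $X_0=U_0C$, so that $\|X-X_0\|\le\gamma/16$. We bound the normal components of the two terms on the right of

$$
\sin\tau\;U\Omega C=\cos\tau\;U'\Omega C-U_0'\Omega C. \tag{9}
$$

*First term.* Condition on $U$, and suppose that $\delta(X)\le\epsilon$. Let $\nu$ be a unit normal at $\bar X$ and $\Omega$ a unit skew matrix. Then $\langle\nu,U'\Omega C\rangle$ is a $1$-Lipschitz function of $U'$ with mean zero. The normal space has dimension at most $r^2$. By (8) and the nets,

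$$
\|\Pi_X(U'\Omega C)\|\le2\epsilon\|\Omega\|\quad\text{for all skew }\Omega, \tag{10}
$$

except with probability at most $2\cdot81^{r^2}e^{-d\epsilon^2/192}$.

*Second term.* Now condition only on $U_0$. If $\delta(X_0)>\gamma/8$, then $\delta(X)>\epsilon$ and there is nothing to prove. Otherwise, (5) holds on the ball of radius $\gamma/16$ about $X_0$. This ball contains $X=(\cos\tau\,U_0-\sin\tau\,U_0')C$ for every value of $U_0'$.

For a unit normal $\nu$ at $\bar X_0$ and a unit skew matrix $\Omega$, put

$$
F(U_0')=\langle\nu,\Pi_X(U_0'\Omega C)\rangle.
$$

By (5), its Lipschitz constant is at most $1+2\tau/\gamma\le2$.

The conditional law of $U_0'$ is invariant under $U_0'\mapsto U_0'e^{t\Omega}$. This substitution therefore leaves $\mathbb E\langle\nu,X-\mathcal P(X)\rangle$ unchanged. Differentiating at $t=0$ yields

$$
\mathbb E\big\langle\nu,(I-\mathcal P'(X))(U_0'\Omega C)\big\rangle=0.
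$$

By (5), it follows that $|\mathbb EF|\le2\,\mathbb E\delta(X)/\gamma$.

Apply (8) to $\delta(X)$, and to $F$ for all $(\nu,\Omega)$ in a pair of nets. The total failure probability is at most $(2+2\cdot81^{r^2})e^{-d\epsilon^2/192}$. Outside this event, $\delta(X)\le\epsilon$ implies $\mathbb E\delta(X)\le2\epsilon$, and hence $|F|\le5\epsilon/\gamma$ on the nets. Thus

$$
\|\Pi_{X_0}\Pi_X(U_0'\Omega C)\|\le10\epsilon\gamma^{-1}\|\Omega\|.
$$

Since $\|\Pi_X-\Pi_{X_0}\|_2\le1/8$, we obtain

$$
\|\Pi_X(U_0'\Omega C)\|\le12\epsilon\gamma^{-1}\|\Omega\|\quad\text{for all skew }\Omega. \tag{11}
$$

Add the two failure probabilities, and combine (9)–(11) with $\sin\tau\ge\gamma/(32\sqrt r)$. ∎

### B. Proof of Theorem 1

Let $\epsilon=c_5r\sqrt{(\log d)/d}$ with $c_5\ge1$ large. If $\epsilon>\gamma/16$, the claimed bound is at most $1$ once $c_1$ is small, and is trivial. We may therefore assume $\epsilon\le\gamma/16$. This implies $d\ge4r$ and $d-r>r^2$.

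*Step 1: Rotations are almost tangent at all solutions.* The set $\{\|C\|_2\le1\}$ has an $\epsilon$-net in the Frobenius norm of size at most $(1+2\sqrt r/\epsilon)^{r^2}\le(3\sqrt d)^{r^2}$. The conclusion of Lemma 4 holds at all its points, except with probability at most

$$
6(243\sqrt d)^{r^2}d^{-c_5^2r^2/192}\le d^{-r^2}.
$$

Any solution has $B=UC$ with $\|C\|_2\le1$. A nearest net point $C'$ satisfies $\delta(UC')\le\epsilon$. Lemma 4 at $C'$ and (5) give

$$
\|\Pi_B(U\Omega C)\|\le s\|\Omega\|\quad\text{for all skew }\Omega,\qquad s=451\sqrt r\,\epsilon\gamma^{-2}. \tag{12}
$$

*Step 2: Some motion of the subspace is almost normal.* The space

$$
\{U\Omega C+Y:\Omega^\top=-\Omega,\ U^\top Y=0\}
$$

has dimension $\binom r2+N>\dim\mathcal M$. It therefore contains a unit vector $\nu=U\Omega C+Y$ normal to $\mathcal M$ at $B$. Put $a=\|U\Omega C\|$. By (12),

$$
a^2=\langle\nu,U\Omega C\rangle\le s\|\Omega\|\le sa/\sigma_r(B).
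$$

Thus $a\le s/\sigma_r(B)$. Moreover, $\|Y\|^2=1-a^2$ and $\|P_BY\|=\|P_B(U\Omega C)\|\le a$.

*Step 3: The extreme eigenvalues.* For $Y'$ with $B^\top Y'=0$, put $Z=Y'(AA^\top)^{-1}A\in\mathcal Z$. Then

$$
\langle Z,\mathcal KZ\rangle=\beta\|P_BY'\|^2,\qquad \|Z\|\ge\|Y'\|/\|A\|_2.
$$

The last inequality is an equality when $Y'=yw^\top$, where $w$ is a leading left singular vector of $A$. For fixed $w$, these matrices form a space of dimension $d-r>r^2$. That space meets $T_B\mathcal M$ nontrivially, so $\lambda_{\max}(\mathcal K)\ge\beta\|A\|_2^2$.

Taking $Y'=Y$ gives $(1-a^2)\lambda_{\min}(\mathcal K)\le\beta\|A\|_2^2a^2$. If $\kappa$ is finite, we conclude that $1-a^2\le\kappa a^2$. Since $\kappa\ge1$,

$$
\kappa\ge\frac1{2a^2}\ge\frac{\sigma_r(B)^2}{2s^2}.
$$

Substituting $s$ and $\epsilon$ proves the theorem. ∎

## Appendix C. Proofs for the Spurious Stationary Points

### A. A Family of Loops

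Let $\Theta=\mathbb{RP}^1\times\dots\times\mathbb{RP}^{q-1}$, a closed manifold of dimension $\binom q2$. Write its points as $\theta=(v_2,\dots,v_q)$, where $v_j$ is a unit vector in $\mathrm{span}(e_1,\dots,e_j)$, taken up to sign. Put $Q_1=I$ and $Q_j=H_{v_j}Q_{j-1}$.

Concatenate the paths $E(v_j,t)Q_{j-1}$ for $j=2,\dots,q$, and rescale time to $[0,1]$. This gives a continuous family of orthonormal bases $\mathcal E(\theta,t)$ with

$$
\mathcal E(\theta,0)=E,\qquad\mathcal E(\theta,1)=EQ_q(\theta).
$$

The subspace $\mathcal V(\theta,t)=\pi(\mathcal E(\theta,t))$ lies in $\Gamma$. At each fixed time, it depends on only one of the $v_j$.

**Lemma 7 (Tracking the loops).** *Let $b:\Theta\times[0,1]\to\mathbb R^{d\times r}$ and $t:[0,1]\to[0,1]$ be continuous, with $b(\cdot,0)$ constant, $t(0)=0$ and $t(1)=1$. Suppose that $\mathcal E(\theta,t(s))^\top b(\theta,s)$ is always invertible. Then $E^\top b(\cdot,1):\Theta\to GL(r)$ sends the mod $2$ fundamental class of $\Theta$ to a nonzero homology class.*

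*Proof.* Put $J=H_{e_1}$. We use the cell structure of $SO(r)$ from [16, Prop. 3D.1 and the mod $2$ computation following it]. In that structure, the map

$$
\theta\mapsto(H_{v_q}J)\cdots(H_{v_2}J)
$$

is cellular and carries the top cell of $\Theta$ homeomorphically onto a cell. All mod $2$ cellular boundary maps of $SO(r)$ vanish. Hence this map is nonzero on the fundamental class.

Since $JH_vJ=H_{Jv}$, this map differs from $Q_q$ by a homeomorphism of $\Theta$ and a constant right factor. The inclusion $O(r)\subset GL(r)$ is a homotopy equivalence, so $Q_q:\Theta\to GL(r)$ is also nonzero on the fundamental class.

Finally, $Q_q(\theta)\,\mathcal E(\theta,t(s))^\top b(\theta,s)$ is a homotopy in $GL(r)$ from a right translate of $Q_q$ to $E^\top b(\cdot,1)$. ∎

### B. Proof of Lemma 5

Put $\epsilon=\eta/(10q)$. Suppose that every point of $\Gamma$ is at distance less than $\epsilon$ from $\mathcal G_\eta$.

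For $V'\in\mathcal G_\eta$, let $f_{V'}=D(\pi(\cdot),V')$. By Lemma 1, the smooth function $f_{V'}^2$ has no critical point on $\mathcal M$ with $0<f_{V'}<\eta$. Its negative gradient flow does not increase $f_{V'}$. By compactness, for every $a>0$ it carries $\{f_{V'}\le\eta/2\}$ into $\{f_{V'}\le a\}$ in finite time.

We construct a homotopy of maps $b:\Theta\to\mathcal M$ that follows $\mathcal V(\theta,t)$. Call $D(\pi(b(\theta)),\mathcal V(\theta,t))$ the *error*. Choose $V_*\in\mathcal G_\eta$ with $D(V_*,V_0)<\epsilon$. Start with a constant map into the fiber $\mathcal F=\mathcal M\cap\pi^{-1}(V_*)$.

Divide $[0,1]$ into finitely many intervals on each of which $\mathcal V$ moves by at most $\epsilon$, uniformly in $\theta$. We maintain an error of at most $2q\epsilon$ at the start of each interval.

*Advancing time.* Move $t$ across the next interval with $b$ fixed. The error is at most $(2q+1)\epsilon$.

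*Correcting the error.* Now hold $t$ fixed. The subspace $\mathcal V(\theta,t)$ depends on one variable $v$, which ranges over a projective space of dimension at most $q-1$. That space is covered by the open sets $\{v:D(\mathcal V,V')<\epsilon\}$ with $V'\in\mathcal G_\eta$.

Take a finite refinement in which each point lies in at most $q$ sets, with associated subspaces $V'_1,\dots,V'_n$. Divide a subordinate partition of unity by its pointwise maximum. This gives continuous functions $\chi_l$ with values in $[0,1]$. At every point, at most $q$ of them are nonzero and at least one equals $1$.

Let $\Phi^l_s$ be the flow for $V'_l$, with time scaled so that $\Phi^l_1$ carries $\{f_{V'_l}\le\eta/2\}$ into $\{f_{V'_l}\le\epsilon\}$. For $l=1,\dots,n$ in turn, apply the homotopy

$$
b(\theta)\mapsto\Phi^l_{s\chi_l(v)}(b(\theta)),\qquad 0\le s\le1.
$$

Fix $\theta$. At most $q$ of these homotopies move $b(\theta)$. By the triangle inequality, each increases the error by at most $2\epsilon$. So the error never exceeds $(4q+1)\epsilon$, and each active flow starts with $f_{V'_l}\le(4q+2)\epsilon\le\eta/2$.

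At an index with $\chi_l(v)=1$, the error drops to at most $2\epsilon$. At most $q-1$ active flows follow. The final error is therefore at most $2q\epsilon$, as required.

*Conclusion.* At $t=1$ we have $\mathcal V(\theta,1)=V_0$. Choose a tubular neighborhood of $\mathcal F$ in $\mathcal M$ on which $E^\top B$ is invertible. Run the flow for $V_*$ until the image of $b$ lies in this neighborhood. During this flow the error is at most $(2q+2)\epsilon$.

The error has been less than $1$ throughout, so all principal angles have been less than $\pi/2$. Lemma 7 therefore applies. But $E^\top b$ now factors through a space homotopy equivalent to $\mathcal F$. This space has no homology in degree $\binom q2$, because $\dim\mathcal F=\mathrm{red}(\mathcal M)<\binom q2$. This is a contradiction. ∎

### C. Proof of Lemma 6

Let $x$ be uniform on the unit sphere of $\mathbb R^n$. Comparison with a standard Gaussian vector gives $\|\langle x,z\rangle\|_{L^p}\le\sqrt{p/n}\,\|z\|$ for $p\ge2$. Now let $x\in\mathbb R^{d-r}$ and $y\in\mathbb R^r$ be independent uniform unit vectors. Apply this estimate first to $x$, and then to $y$ row by row, using Minkowski's inequality in $L^{p/2}$. For every matrix $G$, we get

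$$
\|x^\top Gy\|_{L^p}\le p\,N^{-1/2}\|G\|. \tag{13}
$$

Two members of $\Gamma$ share a subspace of dimension at least $r-2$. Join them by a minimizing geodesic $V(t)$, $0\le t\le1$. Its velocity is a $(d-r)\times r$ matrix of rank at most two. Its singular values are principal angles, so their sum is at most $\sqrt2\,(\pi/2)D(V_1,V_2)\le3D(V_1,V_2)$.

The metric $D$ is at most the geodesic distance. Hence $u$ is differentiable almost everywhere, with $\|\nabla u\|\le\mathbf 1_{\{u>0\}}$.

Fix $t$. Write $O$ as a uniform rotation times an independent uniform element of the stabilizer $O(d-r)\times O(r)$ of $V(t)$. Condition on the first factor, and apply (13) to each rank-one term of the velocity. Since $OV(t)$ is uniform, this gives

$$
\big\|\langle\nabla u(OV(t)),O\dot V(t)\rangle\big\|_{L^p}\le3p\,N^{-1/2}\omega^{1/p}D(V_1,V_2).
$$

By Fubini's theorem, the inner product is the derivative of $u(OV(t))$ for almost every $(O,t)$. Integrating over $t$ proves the lemma. ∎

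### D. Proof of Theorem 2

The set $\{\rho<\eta\}$ is a countable union of compact sets, so it is measurable. By Sard's theorem, it differs from the complement of $\mathcal G_\eta$ by a null set. We may assume that $\mathcal G_\eta$ is nonempty. Put

$$
\epsilon=\eta/(10q),\qquad u=\min\{\epsilon,D(\cdot,\mathcal G_\eta)\},\qquad \omega=\mathbb P(u>0)\le\mathbb P(\rho<\eta).
$$

Lemma 5 gives $\max_{O\Gamma}u=\epsilon$ for every $O\in O(d)$.

Parametrize $\Gamma$ by $z=(1+t/\pi)v$ in the shell $1\le\|z\|\le2$ of $\mathbb R^q$. By (6), this parametrization is Lipschitz with constant $4+\pi<8$. So for $0<\ell\le1$ and $j\ge0$, there is a $2^{-j}\ell$-net $\Gamma_j\subset\Gamma$ with at most $(36\cdot2^j/\ell)^q$ points.

For $V'\in\Gamma_j$, let $V''$ be a nearest point of $\Gamma_{j-1}$. Put

$$
\Xi=\sum_{j\ge1}\max_{V'\in\Gamma_j}|u(OV')-u(OV'')|.
$$

By continuity of $u$,

$$
\epsilon\le\max_{V'\in\Gamma_0}u(OV')+\Xi. \tag{14}
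$$

The maximum of $n$ random variables has $L^p$ norm at most $n^{1/p}$ times the largest individual norm. For $p\ge2q$, Lemma 6 therefore gives

$$
\|\Xi\|_{L^p}\le\sum_{j\ge1}\Big(\frac{36\cdot2^j}\ell\Big)^{1/2}\frac{3p\,2^{1-j}\ell}{\sqrt N}\,\omega^{1/p}\le90\,p\sqrt{\ell/N}\;\omega^{1/p}. \tag{15}
$$

*Typical targets.* Take $\ell=1$ and $\Gamma_0=\{V_0\}$. This is a $1$-net because $D(\pi(E(v,t)),V_0)=\sin t$. If $OV_0\in\mathcal G_\eta$, then (14) forces $\Xi\ge\epsilon$. By Markov's inequality and (15),

$$
\mathbb P(\rho\ge\eta)\le\big(90p/(\epsilon\sqrt N)\big)^p.
$$

Choose $p=\epsilon\sqrt N/(90e)$, which is at least $2q$ when $\eta\ge1800e\,q^2/\sqrt N$. The bound becomes $\exp(-\eta\sqrt N/(900e\,q))$.

*Small residuals.* Take $p=2q$ and $\ell=\epsilon\sqrt N/q=\eta\sqrt N/(10q^2)\le1$. Each $u(OV')$ has $L^p$ norm at most $\epsilon\,\omega^{1/p}$. Taking norms in (14) gives

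$$
\epsilon\le\Big(\frac{6\epsilon}{\sqrt\ell}+180\,q\sqrt{\ell/N}\Big)\omega^{1/(2q)}=\frac{186\,\epsilon}{\sqrt\ell}\,\omega^{1/(2q)}.
$$

Hence $\mathbb P(\rho<\eta)\ge\omega\ge(\ell/186^2)^q$. ∎

### E. Proof of Corollary 1

Suppose that the product map $\mathcal N\to\mathcal R$ is a submersion. It is proper and $\mathcal R$ is connected, so by Ehresmann's theorem it is a surjective fiber bundle. Its fibers are closed manifolds of dimension less than $\binom r2$.

Take $q=r$ and $[R,R']\in\mathrm{St}(m,2r)$, and put

$$
W(\theta,t)=\mathcal E(\theta,t)\,\mathcal E(\theta,t)^\top\big(ER^\top+E'R'^\top\big).
$$

This matrix has rank $r$ and column space $\mathcal V(\theta,t)$. It equals $ER^\top$ at $t=0$ and at $t=1$. Lift this homotopy to $\mathcal N$, starting from a constant map.

The $B$-component of the lift satisfies the hypotheses of Lemma 7. At $t=1$, the lift lies in the fiber over $ER^\top$, on which $E^\top B$ is invertible. That fiber has no homology in degree $\binom r2$, a contradiction.

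So at some $(B,A)\in\mathcal N$, there is a nonzero $Z\in T_{BA}\mathcal R$ orthogonal to the image of the differential. For $W=BA+sZ$ with any $s\ne0$, this pair is stationary on $\mathcal N$. It is not stationary for unconstrained LoRA, whose differential has image $T_{BA}\mathcal R$. Its residual is $|s|\,\|Z\|$, which can be made arbitrarily small. ∎
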